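# Bounds for Vector-Valued Function Estimation with Sampled Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk bounds of Maurer and Pontil pay a factor $\sqrt d$ when the loss of each example reads $d$ out of $T$ outputs. We study how far this factor can be improved when the outputs are drawn at random, as in negative sampling. Up to logarithms, the optimal factor is $1+d/\sqrt T$ for convex Lipschitz losses, and for $d\le\sqrt T$ it is $d^{1/4}$ for arbitrary Lipschitz losses. An example built from Reed–Muller codes shows that no fixed degree of limited independence between the draws suffices for these improvements. With a shared hidden layer, the cost of the output layer is reduced, but the cost of the representation is not.

## 1 Introduction

This paper concerns the statistical price of a loss function which reads several components of a vector-valued predictor at once. Maurer and Pontil [1] treat multi-task, multi-category and hybrid problems in one framework. There are $T$ outputs and $N=nT$ examples, and the loss of each example is Lipschitz, in the Euclidean norm, in some of the outputs. The resulting bounds scale with a factor $\theta$, whose square is the largest number of outputs read by one example. Thus $\theta=1$ for multi-task learning and $\theta=\sqrt T$ for one-vs-all classification.

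When $T$ is large, one commonly works between these extremes and compares the correct class with only $d$ randomly drawn classes [8, 9]. The framework then gives a factor of order $\sqrt d$. We ask whether this factor is necessary.

The answer has two parts:

- We construct three examples which limit any improvement. With independent draws, the factor is at least of order $1+d/\sqrt T$ for convex losses, and at least of order $d^{1/4}$ for general losses. With $\kappa$-wise independent draws it can be nearly $\sqrt d$, even for a convex loss.
- We prove upper bounds for independent draws which match these examples up to logarithms, for all $d\le T$ in the convex case and for $d\le\sqrt T$ in general. The loss need not be smooth, separable or symmetric, and it may depend arbitrarily on which outputs were drawn.

For linear predictors with weight vectors and inputs in the unit ball, the worst-case Rademacher complexity of the loss class is therefore $\theta/\sqrt n$ up to logarithms, where

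$$
\theta=\begin{cases}
1+d/\sqrt T&\text{for convex losses and independent draws,}\\
d^{1/4}&\text{for general losses, independent draws and } d\le\sqrt T,\\
\sqrt d&\text{for the worst }\kappa\text{-wise independent draws.}
\end{cases}
$$

In the last line $d$ is prime, $T=d^r$, and $\kappa,r\ge2$ are fixed. A convex loss can thus read $\sqrt T$ random outputs for essentially the price of one. For general losses and $\sqrt T<d<T$ our bounds do not match. They differ by at most $T^{1/12}$, apart from logarithms.

Section 2 describes the model and the bound which [1] gives for it. Sections 3.1 and 3.2 treat component classes and linear classes, and Section 3.3 treats shared representations. All proofs are in the appendix, where the upper bounds are extended to non-uniform sampling.

### 1.1 Previous Work

The factor $\theta$ comes from the vector-contraction inequality [2]. For losses which read all outputs, Magen and Shamir [5] and Schliserman and Koren [6] proved lower bounds. The latter match the contraction bound up to logarithms for convex losses, on a Frobenius ball around a reference matrix. Like [6], our convex examples use Feldman's maximum of linear functions indexed by a code [7].

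Better upper bounds are known under stronger assumptions on the loss. For losses which are Lipschitz in the supremum norm the factor is logarithmic [3, 4], and [10] obtains such results for contrastive learning. Sampled ordered weighted losses are analyzed in [9]. We know of no earlier result in which the randomness of the sampled outputs improves on contraction for all Euclidean Lipschitz losses.

Several of our tools are borrowed. The conditioning step is an entropy regularity argument in the manner of Tao [11], related to correlation rounding [12] and to decompositions into nearly product measures [13]. Chaining with mutual information is due to [14]. Fluctuations of order $d^{1/4}$ for a non-convex Lipschitz function on the cube are a classical example [15]. Decoding a polynomial along a random curve goes back at least to [17].

## 2 Multi-Category Learning with Sampled Outputs

Write $[T]=\{1,\dots,T\}$. In the main text $T\ge2$, $1\le d\le T$ and $N=nT$ with $n\in\mathbb N$. The letters $c,C$ denote positive universal constants.

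**Definition 2.1.** A *loss* is a family of functions $\ell_{y,S}:\mathbb R^{d+1}\to\mathbb R$, indexed by $y\in[T]$ and $S\in[T]^d$, each 1-Lipschitz in the Euclidean norm. It is *convex* if all these functions are convex. Given examples $(x_i,y_i)_{i\le N}$, independent random lists $S_i=(s_{i1},\dots,s_{id})$ and a class $\mathcal F$ of $\mathbb R^T$-valued functions, put

$$
L_i(f)=\ell_{y_i,S_i}\big(f_{y_i}(x_i),f_{s_{i1}}(x_i),\dots,f_{s_{id}}(x_i)\big),
\qquad
R_\ell(\mathcal F)=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^N\epsilon_iL_i(f).
$$

The expectation is over the lists and over independent Rademacher variables $\epsilon_i$. Unless stated otherwise, all the $s_{ik}$ are independent and uniform on $[T]$.

### 2.1 The Estimation Problem

Suppose that the examples are i.i.d. By symmetrization, the expected largest difference between the risk and its empirical version $N^{-1}\sum_iL_i(f)$ is at most $2\,\mathbb ER_\ell(\mathcal F)$. The loss is fixed before the lists are drawn, but the supremum is taken afterwards. The predictor can therefore adapt to the lists, and this is the main difficulty in the upper bounds.

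### 2.2 The Bound from Contraction

Let $I_t$ be the multiset of examples which read output $t$. The method of [1] bounds $R_\ell(\mathcal F)$ by

$$
\frac{\sqrt2}{N}\,\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\sum_{i\in I_t}\epsilon_{ti}f_t(x_i),\tag{1}
$$

with an independent sign for each occurrence. For linear components of norm at most $B$ and unit inputs this gives

$$
R_\ell\le B\sqrt{2(d+1)/n},\tag{2}
$$

whatever the distribution of the lists. The two-sided estimates of [1] show that nothing more than a constant is lost between (1) and (2) when the $|I_t|$ are comparable. To do better we must avoid the contraction step.

### 2.3 A Common Notation

For $\alpha\in\{\mathrm{cvx},\mathrm{lip}\}$ let $R_\alpha(\mathcal F)$ be the supremum of $R_\ell(\mathcal F)$ over all convex losses, or over all losses, respectively. The factors which replace $\sqrt d$ are

$$
\theta_{\rm cvx}=\Big(1+\frac{d^2}{T}\Big)^{1/2},\qquad
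\theta_{\rm lip}=d^{1/4}\Big(1+\frac{d^2}{T}\Big)^{1/4}.
$$

Both are of order $1$ for $d=1$ and of order $\sqrt T$ for $d=T$, in agreement with the two main cases of [1].

## 3 Specific Bounds

We begin with independently chosen components, then give the lower bounds for linear classes, and finally add a shared hidden layer. The powers of the logarithms have not been optimized.

### 3.1 Component Classes and Independent Learning

A class $\mathcal G$ of functions with values in $[-1,1]$ has *entropy constant* $A\ge1$ on a sample if, for every $a\in(0,1]$, the set $\{(g(x_i))_{i\le N}:g\in\mathcal G\}$ has an $a$-cover in the supremum norm with at most $\exp(A/a^2)$ elements.

**Theorem 3.1.** If $\mathcal G$ has entropy constant $A$, then
$$
R_\alpha(\mathcal G^T)\le C\,\theta_\alpha\sqrt{\frac An}\,\ln^{7/2}N .
$$

*Idea of proof.* Regard the maximizing predictor as a random variable. We condition on a variable $Y$ of small entropy, chosen so that a further short message says little about a typical component of the predictor. The scores at the first $k-1$ draws form such a message, so they say little about the score at the next draw. Given $Y$, the sampled scores are therefore close to independent. The price of adapting to the lists is controlled by the entropy of the class. Concentration then makes the loss nearly a function of $Y$ and the list, with fluctuations of order $1$ if it is convex and $d^{1/4}$ otherwise. We do this at every resolution and chain the approximations. ∎

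### 3.2 Linear Classes

Let the inputs lie in an infinite-dimensional Hilbert space, and let $\mathcal W_{2,\infty}$ consist of the maps $x\mapsto(\langle w_t,x\rangle)_{t\le T}$ with $\|w_t\|\le B$ for all $t$. Call a sample *balanced* if its inputs are unit vectors and each label occurs $n$ times.

**Theorem 3.2.**

(i) If $\|x_i\|\le1$ for all $i$, then
$$
R_\alpha(\mathcal W_{2,\infty})\le \frac{CB\,\theta_\alpha}{\sqrt n}\,\ln^4N .
$$

(ii) For all $T,d,n$, each of the following holds for some balanced sample:
$$
R_{\rm cvx}(\mathcal W_{2,\infty})\ge\frac{cB}{\sqrt n}\Big(1+\frac d{\sqrt T}\Big),\qquad
R_{\rm lip}(\mathcal W_{2,\infty})\ge\frac{cB}{\sqrt n}\Big(d^{1/4}+\frac d{\sqrt T}\Big).
$$

For a convex loss and $d=\sqrt T$, the bound (2) asks for about $B^2\sqrt T$ examples per class. Theorem 3.2 shows that $B^2$ suffice, up to logarithms.

The quantity $d^2/T$ is the expected number of coincidences between two lists. One might therefore expect the improvement to hold whenever the lists have the same low-order statistics as independent draws. The next example shows that it does not.

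**Theorem 3.3.** Let $d\ge1000$ be prime, let $2\le\kappa\le d$, and let $T=d^r$ with an integer $r\ge2$. There is a distribution of lists whose entries are uniform on $[T]$ and $\kappa$-wise independent, with the following property. For every $n$ there are a balanced sample and a convex loss such that
$$
R_\ell(\mathcal W_{2,\infty})\ge\frac{B}{128\,(128\,r\kappa\ln d)^{r/2}}\sqrt{\frac dn}.
$$

For these values of $d$ and $T$ we have $\theta_{\rm cvx}\le\sqrt2$. Hence two samplers which agree on every $\kappa$ draws can have worst-case complexities differing by the whole factor $\sqrt d$, up to logarithms.

### 3.3 Composite Classes and Representation Learning

As in [1], let $\mathcal V\phi(\mathcal W_{2,2})$ be the class of maps $x\mapsto V\phi(Wx)$. Here $W$ takes values in $\mathbb R^K$ and has Hilbert–Schmidt norm at most $b$. The activation $\phi$ is an $L_\phi$-Lipschitz map from $\mathbb R^K$ to a Hilbert space, with $\phi(0)=0$. The $T$ rows of $V$ have norm at most $a$. Let $\hat C=N^{-1}\sum_ix_i\otimes x_i$.

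**Theorem 3.4.** For every sample,
$$
R_\alpha\big(\mathcal V\phi(\mathcal W_{2,2})\big)\le CL_\phi ab\left(\sqrt d\,\sqrt{\frac{K\operatorname{tr}(\hat C)}{nT}}\,\ln N+\theta_\alpha\sqrt{\frac{\lambda_{\max}(\hat C)}{n}}\,\ln^{11/2}N\right).
$$

Three comments are in order. The examples behind the first two are in Section A.5.

1. In [1] both terms carry the factor $\sqrt d$. In the first term, which is the cost of the representation, this factor cannot be reduced, even for $K=1$ and a convex loss.
2. The lower bounds of Theorem 3.2 persist for composite classes with $K=O(\ln N)$, up to a factor $\sqrt{\ln N}$. So $\theta_\alpha$ is optimal in the second term in the same ranges of $d$ as before.
3. For convex losses and $d\le\sqrt T$, the second term dominates once $T$ exceeds about $dK\operatorname{tr}(\hat C)/\lambda_{\max}(\hat C)$. From there on the bound is, up to logarithms, the multi-task bound of [1].

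## 4 Conclusion

The number of outputs read by a loss does not determine its statistical cost. Independent sampling reduces the factor $\sqrt d$ to $1+d/\sqrt T$ for convex losses and, when $d\le\sqrt T$, to $d^{1/4}$ for general ones. Up to logarithms neither can be reduced further, and limited independence guarantees no reduction.

The optimal factor for non-convex losses in the range $\sqrt T<d<T$ remains open. We expect the lower bound $d^{1/4}+d/\sqrt T$ to be correct. It would also be interesting to treat samplers which depend on the current predictor, since our proofs require the sampling distributions to be fixed in advance.

## A Appendix

The upper bounds are proved in a more general setting. The integers $N,T,d\ge1$ are arbitrary, and the entries of $S_i$ are drawn independently from a distribution $\pi_i$ on $[T]$, which may depend on $(x_i,y_i)$. Put

$$
\beta=\sum_{t=1}^T\max_i\pi_i(t),\qquad \pi(t)=\frac{\max_i\pi_i(t)}{\beta},
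$$

so that $\pi_i\le\beta\pi$. If all the $\pi_i$ coincide, then $\beta=1$. Let $p=2$ for convex losses and $p=4$ for general losses, and set

$$
\theta=d^{1/2-1/p}\Big(1+\frac{\beta d^2}T\Big)^{1/p},\qquad
\Lambda=\ln(3dNT),\qquad J=\lceil\log_2(3dNT)\rceil .
$$

Then $J\le C\Lambda$. In the setting of the main text, $\theta=\theta_\alpha$ and $\Lambda\le C\ln N$.

### A.1 Entropy and Concentration

We write $\mathsf H$, $\mathsf I$ and $\mathsf D$ for entropy, mutual information and relative entropy, all on finite sets. Besides the chain rule, data processing and Pinsker's inequality, we use two standard facts (see [16]). For distributions $P,Q$ and a function $g$,

$$
\mathbb E_Pg\le \mathsf D(P\|Q)+\ln\mathbb E_Qe^g.\tag{3}
$$

For independent $\zeta_1,\dots,\zeta_N$ and any $Y$,

$$
\sum_i\mathsf I(\zeta_i;Y)\le\mathsf H(Y).\tag{4}
$$

The first lemma is a substitute for the triangle inequality.

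**Lemma A.1.** If $P'\le MQ$ pointwise and $M\ge e$, then
$$
\mathsf D(P\|Q)\le(1+\ln M)\,\mathsf D(P\|P')+6\,\mathsf D(P'\|Q).
$$

*Proof.* We may assume $\mathsf D(P\|P')<\infty$. Put $\lambda=1/\ln M\le1$. The functions
$$
\psi(u)=u^{1+\lambda}-1-(1+\lambda)(u-1),\qquad \varphi(u)=u\ln u-u+1
$$
vanish at $u=1$ together with their first derivatives. On $(0,M]$ we have $\psi''(u)=\lambda(1+\lambda)u^{\lambda}\varphi''(u)\le6\lambda\varphi''(u)$. Hence $\psi\le6\lambda\varphi$ on $[0,M]$.

Taking $u=P'/Q$ gives $\mathbb E_{P'}u^\lambda=\mathbb E_Qu^{1+\lambda}\le1+6\lambda\mathsf D(P'\|Q)$. By (3),
$$
\mathbb E_P\ln u\le\lambda^{-1}\mathsf D(P\|P')+6\,\mathsf D(P'\|Q).
$$
It remains to note that $\mathsf D(P\|Q)=\mathsf D(P\|P')+\mathbb E_P\ln u$. ∎

**Lemma A.2.** Let $v\in\mathbb R^d$ have independent coordinates, each lying in an interval of length $a$. Let $g$ be 1-Lipschitz, and convex if $p=2$. Then, with $\sigma=Cad^{1/2-1/p}$,
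$$
\mathbb E\exp\big(|g(v)-\mathbb Eg(v)|^p/\sigma^p\big)\le2 .
$$

*Proof.* Let $m$ be a median of $g(v)$. For convex $g$, Talagrand's inequality [16, Chapter 7] states that
$$
\Pr\{|g(v)-m|>t\}\le4e^{-t^2/(4a^2)}.
$$
In general, $|g(v)-g(v')|\le a\sqrt{h}$ when $v$ and $v'$ differ in $h$ coordinates. By the bounded difference inequality, the Hamming distance from $v$ to a set of probability at least $1/2$ exceeds $h$ with probability at most $2e^{-h^2/(2d)}$. Applied to $\{g\le m\}$ and $\{g\ge m\}$, this gives
$$
\Pr\{|g(v)-m|>t\}\le4e^{-t^4/(2a^4d)}.
$$
Integrating these tails yields $|\mathbb Eg(v)-m|\le Cad^{1/2-1/p}$, and then the claim. ∎

### A.2 Component Classes

The following result contains Theorem 3.1.

**Theorem A.3.** If $\mathcal G$ has entropy constant $A$, then
$$
\mathbb E\sup_{f\in\mathcal G^T}\sum_{i=1}^N\epsilon_iL_i(f)\le C\Lambda^{7/2}\,\theta\sqrt{ATN}.
$$

*Proof.* Since $|L_i(f)-L_i(0)|\le\sqrt{d+1}$, the claim is trivial if $AT\ge(d+1)N$. Assume the contrary, and let $l^*$ be the largest integer with $AT4^{l^*}\le N$. Then $-J<l^*<J$ and $2^{-l^*}\le2\sqrt{AT/N}$.

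*Discretization.* Identify $g\in\mathcal G$ with the vector of its values $g(i)=g(x_i)$. For $j\le0$ put $g^j=0$. For $j\ge1$ approximate $g$ by an element of a fixed $2^{-j-1}$-cover, and round its coordinates to the nearest multiples of $2^{-j}$ to obtain $g^j$. For every integer $j$:

- $\|g-g^j\|_\infty\le2^{-j}$;
- the sequence $g^{\le j}=(g^{j'})_{j'\le j}$ takes at most $\exp(6A4^j)$ values;
- the digit $2^j(g^j(i)-g^{j-1}(i))$ belongs to $\Sigma=\{-3,\dots,3\}$.

We apply this notation to each component of $f\in\mathcal G^T$. Replacing $f$ by $f^J$ changes $\sum_i\epsilon_iL_i(f)$ by at most $N\sqrt{d+1}\,2^{-J}\le1$.

From now on, $f$ is a maximizer of $\sum_i\epsilon_iL_i(f^J)$. It is a random variable on the finite probability space of all signs and lists. Write $L_i=L_i(f^J)$.

For each integer $l\in[-J,l^*]$ we shall construct a random variable $Y_l$ and functions $\bar L_i^l$ of $(Y_l,S_i)$ such that

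$$
\mathsf H(Y_l)\le C\Lambda AT4^l,\qquad
\Big(\frac1N\sum_i\mathbb E(L_i-\bar L_i^l)^2\Big)^{1/2}\le C\Lambda^2\theta\,2^{-l}.\tag{5}
$$

For $l=-J$ take $Y_l$ constant and $\bar L_i^l=L_i(0)$. The error is at most $2\sqrt{d+1}\le2^J$, as required. Now fix $l>-J$.

*Choosing the conditioning.* Put $m_j=T4^{l-j}$. Among the random variables $Y$ which determine $f^l$, choose $Y=Y_l$ to minimize
$$
\Psi(Y)=\mathsf H(Y)+\sum_{j=l+1}^Jm_j\sum_{t=1}^T\pi(t)\,\mathsf H(f_t^{\le j}\mid Y).
$$
A minimizer exists because the probability space has finitely many partitions. We have
$$
\mathsf H(Y)\le\Psi(f^l)\le6(2J+1)AT4^l,
$$
which is the first part of (5). For any random variable $Z$, minimality gives $\Psi((Y,Z))\ge\Psi(Y)$. Hence, for $l<j\le J$,

$$
\sum_t\pi(t)\,\mathsf I(f_t^{\le j};Z\mid Y)\le\frac{\mathsf H(Z)}{m_j}.\tag{6}
$$

*Comparison with a product measure.* Fix $i$ and write $S_i=(s_1,\dots,s_d)$. Let $u_t=(u_t^{l+1},\dots,u_t^J)\in\Sigma^{J-l}$ be the digits of $f_t$ at the point $i$. Define a distribution depending on $Y$ by
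$$
Q_t=\Big(1-\frac1{2d}\Big)\operatorname{law}(u_t\mid Y)+\frac1{2d}\operatorname{Unif}(\Sigma^{J-l}).
$$
Let $Q_t^j$ be its marginal on the digits of level at most $j$, and put
$$
\Delta_{ij}=\mathbb E\,\mathsf D\Big(\operatorname{law}\big((u_{s_k}^{\le j})_{k\le d}\mid Y,S_i\big)\ \Big\|\ \bigotimes_{k\le d}Q^j_{s_k}\Big).
$$
We claim that

$$
\frac1N\sum_i\Delta_{ij}\le C\Lambda^2\Big(1+\frac{\beta d^2}T\Big)4^{j-l}.\tag{7}
$$

Let $\omega_k=(s_k,u_{s_k}^{\le j})$. Define three distributions of pairs $(t,u)$:
$$
\bar Q(t,u)=\pi_i(t)Q_t^j(u),\qquad P_k=\operatorname{law}(\omega_k\mid Y,\omega_{<k}),
$$
$$
P_k'(t,u)=\pi_i(t)\Pr\{u_t^{\le j}=u\mid Y,\omega_{<k}\}.
$$
Thus $P_k'$ is what $P_k$ would be if the $k$-th index were drawn afresh. Apply the chain rule once with the list revealed first, and once with the $\omega_k$ revealed in order. This gives

$$
\Delta_{ij}\le\mathbb E\,\mathsf D\big(\operatorname{law}(\omega_1,\dots,\omega_d\mid Y)\,\|\,\bar Q^{\otimes d}\big)=\sum_{k=1}^d\mathbb E\,\mathsf D(P_k\|\bar Q).\tag{8}
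$$

We first compare $P_k$ with $P_k'$. They are the images, under the same map, of
$$
\operatorname{law}(s_k,f^{\le j}\mid Y,\omega_{<k})\quad\text{and}\quad\pi_i\otimes\operatorname{law}(f^{\le j}\mid Y,\omega_{<k}).
$$
By data processing,
$$
\mathbb E\,\mathsf D(P_k\|P_k')\le\mathsf I(s_k;f^{\le j},Y,\omega_{<k})=\mathsf I(s_k;f^{\le j},Y\mid s_{<k}).
$$
The equality holds because $\omega_{<k}$ and $s_{<k}$ determine each other given $f^{\le j}$, and because $s_k$ is independent of $s_{<k}$. This is where full independence of the draws is used. The sum over $k$ of the right-hand side is $\mathsf I(S_i;f^{\le j},Y)$. By (4) and $AT4^l\le N$,

$$
\frac1N\sum_i\sum_k\mathbb E\,\mathsf D(P_k\|P_k')\le\frac{6AT4^j+\mathsf H(Y)}N\le C\Lambda4^{j-l}.\tag{9}
$$

Next we compare $P_k'$ with $\bar Q$. We use $Q_t^j\ge(1-\frac1{2d})\operatorname{law}(u_t^{\le j}\mid Y)$, and then (6) with $Z=\omega_{<k}$. This variable takes at most $(T7^{2J})^d$ values, so

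$$
\mathbb E\,\mathsf D(P_k'\|\bar Q)\le\frac1d+\sum_t\pi_i(t)\,\mathsf I(u_t^{\le j};\omega_{<k}\mid Y)\le\frac1d+\frac{C\beta d\Lambda}{m_j}.\tag{10}
$$

Finally $P_k'\le M\bar Q$ with $M=2d\,7^{2J}$, and $\ln M\le C\Lambda$. Applying Lemma A.1 to each term of (8) and inserting (9) and (10) proves (7).

*Approximating the loss.* Fix $i$ and a value of $(Y,S_i)$. For digit strings $v_1,\dots,v_d\in\Sigma^{J-l}$ put
$$
h(v)=\ell_{y_i,S_i}\Big(f^l_{y_i}(i),\ \Big(f^l_{s_k}(i)+\sum_{j=l+1}^J2^{-j}v_k^j\Big)_{k\le d}\Big).
$$
This function is determined by $(Y,S_i)$. At the true digits $v_k=u_{s_k}$ it differs from $L_i$ by at most $|f^J_{y_i}(i)-f^l_{y_i}(i)|\le2^{1-l}$.

Let $\mathbf Q=\bigotimes_kQ_{s_k}$, and let $h_j$ be the conditional expectation of $h$ under $\mathbf Q$ given the digits of level at most $j$. Then $h_J=h$, and we define $\bar L_i^l=h_l=\mathbb E_{\mathbf Q}h$.

Given the digits of level below $j$, the last $d$ arguments of the loss are independent under $\mathbf Q$, and each lies in an interval of length $12\cdot2^{-j}$. Lemma A.2 therefore applies to $h-h_{j-1}$. Since $h_j-h_{j-1}$ is a conditional expectation of $h-h_{j-1}$, Jensen's inequality gives
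$$
\mathbb E_{\mathbf Q}\exp\big(|h_j-h_{j-1}|^p/\sigma_j^p\big)\le2,\qquad\sigma_j=C2^{-j}d^{1/2-1/p}.
$$
The difference $h_j-h_{j-1}$ depends only on digits of level at most $j$. Evaluating it at the true digits, applying (3) and averaging over $(Y,S_i)$, we obtain
$$
\mathbb E|h_j-h_{j-1}|^p\le\sigma_j^p(\Delta_{ij}+\ln2).
$$
Now average over $i$ and use $p\ge2$, Minkowski's inequality and (7):
$$
\Big(\frac1N\sum_i\mathbb E(L_i-\bar L_i^l)^2\Big)^{1/2}\le2^{1-l}+C\Lambda^{2/p}\theta\sum_{j=l+1}^J2^{-j}4^{(j-l)/p}\le C\Lambda^2\theta\,2^{-l}.
$$
This completes the proof of (5).

*Chaining.* For $-J<l\le l^*$ let $b_i=\mathbb E[\epsilon_i\mid Y_l,Y_{l-1},S_i]$. By Pinsker's inequality and the independence of $\epsilon_i$ and $S_i$,
$$
\mathbb Eb_i^2\le2\,\mathsf I(\epsilon_i;Y_l,Y_{l-1},S_i)\le2\,\mathsf I(\epsilon_i,S_i;Y_l,Y_{l-1}).
$$
By (4) and (5), $\sum_i\mathbb Eb_i^2\le C\Lambda AT4^l$. The Cauchy–Schwarz inequality and (5) then give
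$$
\sum_i\mathbb E\,\epsilon_i(\bar L_i^l-\bar L_i^{l-1})=\sum_i\mathbb E\,b_i(\bar L_i^l-\bar L_i^{l-1})\le C\Lambda^{5/2}\theta\sqrt{ATN}.
$$
There are at most $2J$ such steps. At the start of the chain $\mathbb E\,\epsilon_i\bar L_i^{-J}=0$. At its end,
$$
\sum_i\mathbb E|L_i-\bar L_i^{l^*}|\le CN\Lambda^2\theta\,2^{-l^*}\le C\Lambda^2\theta\sqrt{ATN}.
$$
Adding these contributions proves the theorem. ∎

### A.3 Linear Classes

The next statement contains Theorem 3.2(i).

**Theorem A.4.** If $\|x_i\|\le1$ for all $i$, then $NR_\ell(\mathcal W_{2,\infty})\le CB\Lambda^4\theta\sqrt{TN}$. For arbitrary inputs,
$$
NR_\ell(\mathcal W_{2,\infty})\le CB\Lambda^{9/2}\theta\Big(T\sum_i\|x_i\|^2\Big)^{1/2}.
$$

*Proof.* Replacing $\ell$ by $\ell(B\,\cdot)/B$, we may take $B=1$. For the first claim we recall the perceptron covering argument (cf. [18]). Given $\|w\|\le1$, start with $\hat w=0$. While $|\langle w-\hat w,x_i\rangle|>a$ for some $i$, add $\pm ax_i$ to $\hat w$, with the sign of this inner product. Each step decreases $\|w-\hat w\|^2$ by at least $a^2$, so there are at most $(2N+1)^{1/a^2}$ possible outcomes. Theorem A.3 therefore applies with $A=\ln(2N+1)\le\Lambda$.

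For the second claim let $\rho^2=\sum_i\|x_i\|^2$. For $0\le j<J$ let $N_j$ be the number of inputs with norm in $(2^{-j-1}\rho,2^{-j}\rho]$. We bound the supremum separately on each group. By the first claim and rescaling, the groups contribute at most
$$
C\Lambda^4\theta\sqrt T\sum_j2^{-j}\rho\sqrt{N_j}\le C\Lambda^4\theta\sqrt T\cdot2\rho\sqrt J .
$$
The remaining inputs contribute at most $N\sqrt{d+1}\,2^{-J}\rho\le\rho$. ∎

### A.4 Lower Bounds

We return to the setting of the main text and take $B=1$. The labels run $n$ times through $1,\dots,T$. In each construction we select $D$ disjoint blocks of examples and give all examples in block $j$ the input $e_j$, where $e_1,\dots,e_D$ are orthonormal. Examples outside the blocks get the input $e_1$. For any $z^1,\dots,z^D\in\{\pm1\}^T$, the class $\mathcal W_{2,\infty}$ contains a map with

$$
We_j=z^j/\sqrt D\qquad(j\le D).\tag{11}
$$

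We write $z_S=(z_{s_1},\dots,z_{s_d})$. Except in the first example below, the losses ignore the score of the correct class.

**Lemma A.5.** Let $Z_+,Z_-\subseteq\{\pm1\}^d$ be at Hamming distance at least $d/8$, and let $\gamma=\sqrt{d/D}$. There is a convex 1-Lipschitz function $g$ with $g(z/\sqrt D)=\gamma(7\pm1)/8$ for $z\in Z_\pm$.

*Proof.* Take $g(v)=\max\{3\gamma/4,\ \max_{z\in Z_+}\langle z,v\rangle/\sqrt d\}$, and note that $\langle z,z'\rangle\le3d/4$ for $z\in Z_+$ and $z'\in Z_-$. ∎

We also use the Gilbert–Varshamov bound: $\{\pm1\}^m$ contains at least $e^{m/8}$ points at mutual Hamming distance at least $m/4$.

*Proof of Theorem 3.2(ii).* It suffices to obtain each term separately.

*The term $1$.* Give all examples the same input, and let the loss be $|1+v_0|$, where $v_0$ is the score of the correct class. By Khintchine's inequality, $R_\ell\ge T\sqrt{n/2}/N=1/\sqrt{2n}$.

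*The term $d/\sqrt T$.* By the previous case we may assume $d\ge64$. Put $q=\lfloor d/64\rfloor$. Choose words $z(\sigma)\in\{\pm1\}^T$, for $\sigma\in\{\pm1\}^q$, at mutual distance at least $T/4$. Call a list $S$ *good* if the restrictions $z(\sigma)_S$ are at mutual distance at least $d/8$. By Hoeffding's inequality, a list fails to be good with probability at most $\frac12 4^qe^{-d/32}\le\frac12$.

Split each run of labels into $\lfloor T/q\rfloor$ blocks of $q$ consecutive labels and a remainder. Then $N/2\le Dq\le N$. If $S$ is good and $y$ has position $k$ in its block, let $\ell_{y,S}$ be the function of Lemma A.5 for
$$
Z_\pm=\{z(\sigma)_S:\sigma_k=\pm1\}.
$$
In all other cases let the loss be zero.

In (11) take $z^j=z(\sigma^j)$, where $\sigma^j$ lists the Rademacher signs of block $j$. An example in a block with a good list then has loss $\gamma(7+\epsilon_i)/8$. Hence
$$
R_\ell\ge\frac{Dq}N\cdot\frac12\cdot\frac\gamma8\ge\frac1{32}\sqrt{\frac{dq}N}\ge\frac{cd}{\sqrt{nT}}.
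$$

*The term $d^{1/4}$.* Let each run of labels be one block, so that $D=n$. Let $\tau(u)=\max\{-2,\min\{u,2\}\}$ and $\gamma=d^{1/4}/\sqrt{2n}$. Given vectors $\xi_y\in\{\pm1\}^d$, define on the cube $\{\pm n^{-1/2}\}^d$
$$
\ell_{y,S}(v)=\gamma\Big(2+\tau\big(\sqrt{n/d}\,\langle\xi_y,v\rangle\big)\Big).
$$
Changing $h$ coordinates changes this value by at most
$$
\gamma\min\{2h/\sqrt d,\,4\}\le\gamma\big(8h/\sqrt d\big)^{1/2}=2\sqrt{h/n},
$$
which is the Euclidean distance moved. The function is thus 1-Lipschitz on the cube, and we extend it to $\mathbb R^d$ by McShane's theorem.

Choose the $\xi_y$ independently and uniformly at random. Consider one block, with its examples indexed by their labels $y$. The variables $\eta_{yk}=\epsilon_y\xi_{yk}$ are independent signs, independent of the lists. In (11) use for this block the word
$$
z_t=\operatorname{sign}\sum_{(y,k):\,s_{yk}=t}\eta_{yk},\qquad\operatorname{sign}0=1.
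$$
Since $\tau$ is odd, example $y$ contributes $\gamma\,\mathbb E\tau(U_y)$, where $U_y=d^{-1/2}\sum_k\eta_{yk}z_{s_{yk}}$.

Let $\nu_t$ be the number of draws in the block which equal $t$, and condition on the lists. By symmetry and Khintchine's inequality, if $s_{yk}=t$ then the mean of $\eta_{yk}z_t$ lies between $(2\nu_t)^{-1/2}$ and $\nu_t^{-1/2}$. Moreover $\sqrt d\,U_y$ is the sum over $t$ of the independent variables $z_t\sum_{k:s_{yk}=t}\eta_{yk}$, whose second moments add up to $d$. So $U_y$ has conditional variance at most $1$.

The count $\nu=\nu_{s_{yk}}$ has the law of $1+\operatorname{Bin}(Td-1,1/T)$. Thus $\mathbb E\nu\le d+1$ and $\mathbb E\nu^{-1}\le1/d$. By the Jensen and Cauchy–Schwarz inequalities,
$$
\mathbb EU_y\ge\sqrt{\frac d{2(d+1)}}\ge\frac12,\qquad\mathbb EU_y^2\le1+d\,\mathbb E\nu^{-1}\le2 .
$$
Since $\tau(u)\ge u-u^2/8$, we get $\mathbb E\tau(U_y)\ge1/4$. Hence $R_\ell\ge\gamma/4$ on average over the $\xi_y$, and so for some fixed choice of them. ∎

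*Proof of Theorem 3.3.* Let $\mathbb F$ be the field with $d$ elements. Identify $[T]$ with $\mathbb F^r$ and index the entries of a list by $\mathbb F$. Draw a uniformly random polynomial map $s:\mathbb F\to\mathbb F^r$ of degree less than $\kappa$, and let $S=(s(u))_{u\in\mathbb F}$. By interpolation the entries are uniform and $\kappa$-wise independent. They are all distinct with probability at least $1-\binom d2/T\ge1/2$.

Put $h=\lfloor d/(128\kappa\ln d)\rfloor$. Since $d\ge1000$, we have $\kappa h+1\le d/(64\ln d)$. Let $\mathcal P$ be the space of polynomials on $\mathbb F^r$ of total degree at most $h$. Its dimension $M$ satisfies

$$
T\ge M=\binom{h+r}r\ge\Big(\frac{h+1}r\Big)^r\ge\frac T{(128\,r\kappa\ln d)^r}.\tag{12}
$$

*The loss.* Given maps $\chi_t:\mathbb F\to\{\pm1\}$ for $t\in\mathbb F^r$, associate with each univariate polynomial $g$ of degree at most $\kappa h$ the word
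$$
c_S(g)=\big(\chi_{s(u)}(g(u))\big)_{u\in\mathbb F}\in\{\pm1\}^d.
$$
Call $S$ *good* if these words are at mutual distance at least $d/8$.

Suppose that the entries of $S$ are distinct, and choose all values of all the $\chi_t$ as independent signs. Two distinct polynomials $g,g'$ differ in at least $d/2$ points. At these points their words differ independently with probability $1/2$. By Hoeffding's inequality, their distance is below $d/8$ with probability at most $e^{-d/16}$. There are at most $d^{2(\kappa h+1)}\le e^{d/32}$ pairs, so $S$ is good with probability at least $1/2$.

We can therefore fix the $\chi_t$ so that a random list is good with probability at least $1/4$. Form $D=\lfloor N/M\rfloor$ blocks of $M$ examples, so that $N/2\le DM\le N$. For good $S$ let $\ell_{y,S}$ be the function of Lemma A.5 for
$$
Z_+=\{c_S(g):g(0)=0\},\qquad Z_-=\{c_S(g):g(0)\ne0\}.
$$
For all other lists let the loss be zero.

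*The predictor.* Go through each block in order. Call example $i$ *free* if its list is good and evaluation at $s_i(0)$, as a functional on $\mathcal P$, is linearly independent of the evaluations belonging to the earlier free examples of the block.

There are fewer than $M$ earlier examples, so some nonzero $F\in\mathcal P$ vanishes at all their evaluation points. By the Schwartz–Zippel lemma, $F(s_i(0))=0$ with probability at most $h/d\le1/8$. If $F(s_i(0))\ne0$, the required independence holds. Each example in a block is thus free with probability at least $1/8$.

By linear independence we can choose $F_j\in\mathcal P$ such that, for every free example $i$ of block $j$, we have $F_j(s_i(0))=0$ exactly when $\epsilon_i=1$. We make this choice depend only on the lists and on the signs of the free examples. In (11) take $z^j_t=\chi_t(F_j(t))$.

The polynomial $F_j\circ s_i$ has degree at most $\kappa h$, and $z^j_{S_i}=c_{S_i}(F_j\circ s_i)$. A free example therefore has loss $\gamma(7+\epsilon_i)/8$, with $\gamma=\sqrt{d/D}$. Given the lists, the sign of any other example is independent of the predictor, so such an example contributes zero in expectation. Hence
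$$
R_\ell\ge\frac{DM}N\cdot\frac18\cdot\frac\gamma8\ge\frac1{128}\sqrt{\frac{dM}{nT}},
$$
and (12) finishes the proof. ∎

### A.5 Nonlinear Compositions

We allow general sampling distributions again. Let $\mathcal Z\subseteq(\mathbb R^K)^N$ be a bounded set containing $0$, thought of as the set of hidden representations of the sample. Put $\rho=\sup_{z\in\mathcal Z}\|z\|$. Let $G(\mathcal Z)=\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle$ be its Gaussian width, where $g$ is a standard normal vector. Write $X(V,z)=\sum_i\epsilon_iL_i$, where $L_i$ is evaluated at the score vector $V\phi(z_i)$.

**Theorem A.6.** With the supremum over $z\in\mathcal Z$ and over all $V$ with rows of norm at most $a$,
$$
\mathbb E\sup_{V,z}X(V,z)\le CL_\phi a\Big(\Lambda\sqrt d\,G(\mathcal Z)+\Lambda^{11/2}\theta\sqrt T\,\rho\Big).
$$

*Proof.* We chain over the representation and accept a logarithmic loss, in the spirit of the chain rule of [19]. By rescaling assume $a=L_\phi=1$. Since $\sum_i\|\phi(z_i)\|^2\le\rho^2$, Theorem A.4 and the symmetry of the signs give, for each fixed $z$,
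$$
\mathbb E\sup_V\big(\pm X(V,z)\big)\le\Gamma:=C\Lambda^{9/2}\theta\sqrt T\rho .
$$

Let $\mathcal Z_0=\{0\}$, and for $1\le j\le J$ let $\mathcal Z_j\subseteq\mathcal Z$ be a smallest $2^{-j}\rho$-net. Sudakov's inequality [15] states that $2^{-j}\rho\sqrt{\ln|\mathcal Z_j|}\le CG(\mathcal Z)$.

For $z\in\mathcal Z_j$ and $z'\in\mathcal Z_{j-1}$ with $\|z-z'\|\le3\cdot2^{-j}\rho$, consider $\sup_V\big(X(V,z)-X(V,z')\big)$. Its mean is at most $2\Gamma$. Changing one pair $(\epsilon_i,S_i)$ changes it by at most $2\sqrt{d+1}\,\|z_i-z_i'\|$. By the bounded difference inequality it is subgaussian about its mean, with variance factor $(d+1)\|z-z'\|^2$. The expected maximum over all such pairs $(z,z')$ is therefore at most $2\Gamma+C\sqrt d\,G(\mathcal Z)$.

Sum these bounds over $1\le j\le J$. The initial term $X(V,0)$ does not depend on $V$ and has mean zero. The remainder after the last net is at most $\sqrt{(d+1)N}\,2^{-J}\rho\le\rho$. ∎

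For $\mathcal Z=\{(Wx_i)_i:\|W\|_{2,2}\le b\}$, the Cauchy–Schwarz and Jensen inequalities give, as in [1],
$$
\rho\le b\sqrt{N\lambda_{\max}(\hat C)},\qquad G(\mathcal Z)\le b\sqrt{KN\operatorname{tr}(\hat C)}.
$$
Dividing by $N=nT$ proves Theorem 3.4.

*The factor in the first term.* Take $K=1$, let $\phi$ be the identity, and set every row of $V$ equal to $a$. Use the convex loss $|m+d^{-1/2}\sum_{k=1}^dv_k|$, with $m$ so large that its argument is always positive on the sample. The Khintchine–Kahane inequality gives, for every sample,
$$
R_\ell\ge\frac{ab\sqrt d}{N}\,\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|\ge ab\sqrt{\frac{d\operatorname{tr}(\hat C)}{2nT}}.
$$

*The factor in the second term.* Take $a=b=1$ and $K=\lceil8\ln N\rceil$. By the Gilbert–Varshamov bound there are unit vectors $u_1,\dots,u_N\in\mathbb R^K$ at mutual distance at least $1$. In the examples of Section A.4 replace each input $e_j$ by $u_j$, and let $W=K^{-1/2}\,\mathrm{Id}$.

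The assignment $\phi(0)=0$, $\phi(u_j/\sqrt K)=e_j/\sqrt{2K}$ is 1-Lipschitz, and it extends to $\mathbb R^K$ by Kirszbraun's theorem. The composite class then realizes all the scores of $\mathcal W_{2,\infty}$ with $B=(2K)^{-1/2}$. So the lower bounds of Theorem 3.2 hold for it with this value of $B$, while $\lambda_{\max}(\hat C)\le\operatorname{tr}(\hat C)=1$.
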